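# Universality and Hardness of Equilibria in a Discounted Potential Game for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Zuazua model effort selection in federated learning (FL) as a potential game. For stationary efforts and quadratic costs, their Nash equilibrium (NE) is unique except at one critical reward factor $\lambda^*$. They suggest that discounting the rewards may help to recover uniqueness when efforts depend on the round. We study this proposal for clients with per-round bounds and total budgets. For every strictly decreasing discount of subexponential decay, the Karush–Kuhn–Tucker (KKT) set of every quadratic program on a cube occurs, up to an affine bijection, as the entire set of NEs. For discounts of polynomial decay, computing an NE is CLS-complete and deciding uniqueness is coNP-complete. Both statements also hold for arbitrarily mild geometric discounts and reward factors arbitrarily close to $\lambda^*$. Conversely, an NE can be computed in polynomial time if the reward factor is at most $\lambda^*$, or if the discount, the budgets or the per-round bounds are removed.

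## 1. Introduction

In the FL game of Liu, Wang and Zuazua [10], a server pays for local training at a unit price proportional to the aggregate effort. Clients influence each other only through this price. When every client uses one effort level in all rounds, the equilibrium conditions reduce to a scalar equation, and the NEs form a point or a segment [10, Thm. 3.2]. This paper examines how much of that simplicity survives when clients distribute their effort over time.

### 1.1 Motivations

**Discounting as a remedy for non-uniqueness.** In the time-dependent game, permuting the rounds of an NE gives another NE [10, Rem. 3.13]. A discount on the rewards destroys this symmetry. The schedule $\gamma_t=1/\sqrt t$ is proposed in [10, Rem. 3.14], and discounting is the first direction for future work in [10, Sec. 6].

**Limits of equilibrium computation.** The best-response algorithm finds an $\mathcal O(1/K)$-NE within $K$ iterations [10, Thm. 5.6]. One might expect much more in a quadratic game that has no interaction network and only a few parameters per client.

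These observations raise two questions.

- Which equilibrium sets can the discounted game have, and is there an efficient test for uniqueness?
- When can an NE be computed to high accuracy in polynomial time?

### 1.2 Main Results

1. **Universality.** Every KKT set of a quadratic program on a cube is affinely isomorphic to the full equilibrium set of a discounted FL game (Theorem 3.1). The schedule $1/\sqrt t$ suffices.
2. **Hardness.** Computing an NE is CLS-complete, and deciding uniqueness is coNP-complete (Theorem 3.3).
3. **Matching tractable cases.** The hardness of computing an NE requires the discount, both kinds of constraints, and $\lambda>\lambda^*$ (Theorem 3.5).

| Discount | Budgets | Per-round bounds | Reward factor | Computing an NE |
|---|---|---|---|---|
| no | yes | yes | $\lambda<\bar\lambda$ | polynomial |
| yes | no | yes | $\lambda<\bar\lambda$ | polynomial |
| yes | yes | no | $\lambda<\bar\lambda$ | polynomial |
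| yes | yes | yes | $\lambda\le\lambda^*$ | polynomial |
| yes | yes | yes | $\lambda\le(1+\zeta)\lambda^*$, any fixed $\zeta>0$ | CLS-complete |

Here $\bar\lambda$ is the threshold of [10] below which each payoff is strongly concave in the client's own strategy.

### 1.3 Related Work

#### 1.3.1 Complexity of Potential Games

Fearnley, Goldberg, Hollender and Savani proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [4], and that finding a KKT point of a quadratic program on a cube is CLS-complete [5]. We reduce from the latter problem. Babichenko and Rubinstein [2] proved completeness for mixed equilibria of congestion games. More recently, quadratic KKT points have been used to study network congestion and coordination games [1], and to prove hardness for chores markets [11].

The inputs in those models contain a network, a set system or a preference matrix. In our game, all clients face the same prices and every strategy set is invariant under permutations of the rounds. The interaction pattern must therefore be produced by the equilibrium itself.

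#### 1.3.2 Splittable Games and Cournot Competition

Harks and Timmermans [6] compute equilibria of multimarket Cournot games with decreasing affine prices and quadratic costs in polynomial time. Klimm and Warode [7] prove PPAD-completeness for splittable routing with player-specific affine costs on general networks. The FL game is a multimarket game whose markets are the rounds and whose prices increase with supply.

#### 1.3.3 Universality and Network Synthesis

Datta [3] proved a universality theorem for totally mixed equilibria of finite games. Ours concerns all pure equilibria under one fixed payoff rule. Lemma 4.1 adapts the classical realization of diagonally dominant matrices by resistor networks, associated with Slepian and Weinberg [13]. The main new step is to realize this structure in the FL game while excluding every unintended equilibrium.

### 1.4 Notation

We write $[m]=\{1,\dots,m\}$ and $[a]_q^Q=\min\{Q,\max\{q,a\}\}$. The largest absolute entry of a vector or matrix is $|\cdot|_\infty$. All NEs are pure. In an $\epsilon$-NE, no client can gain more than $\epsilon$ by deviating.

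For a symmetric matrix $H$ and a vector $g$, let $\mathrm{KKT}(H,g)$ be the set of $y\in[0,1]^n$ such that
$$y_j>0\Rightarrow (Hy+g)_j\ge0,\qquad y_j<1\Rightarrow (Hy+g)_j\le0. \tag{1.1}$$
These are the first-order conditions for maximizing $\frac12y^\top Hy+g^\top y$. They are invariant under positive scaling of $(H,g)$.

### 1.5 Outline of the Paper

Section 2 defines the game and describes its NEs through prices. Section 3 states the results, and Section 4 proves them. Section 5 lists the remaining questions.

## 2. A Discounted Potential Game Framework for FL

We combine the budgets of [10, Ex. 2.2] with the per-round bounds of [10, Ex. 2.3], without requiring stationary efforts.

**Definition 2.1 (Discounted FL game).** Fix a discount $1=\gamma_1\ge\dots\ge\gamma_T>0$ and positive data weights $\rho_i$ with sum one. Client $i\in[m]$ has a nonempty strategy set
$$\mathcal S_i=\Big\{s_i\in\mathbb R^T:\ q_i\le s_i^t\le Q_i\ \text{ for all }t,\quad b_i\le\sum_t s_i^t\le B_i\Big\},$$
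where $q_i\ge0$, and the payoff
$$P_i(s)=\sum_{t=1}^T\Big(\gamma_t\lambda\, s_i^t\sum_{j=1}^m\rho_js_j^t-\alpha_i(s_i^t)^2\Big).$$
We always assume $0<\lambda<\bar\lambda:=\min_i\alpha_i/\rho_i$.

As in [10, Rem. 3.12], the critical factor $\lambda^*\in(0,\bar\lambda]$ solves $F(\lambda^*)=1$, where
$$F(\lambda)=\sum_i\frac{\lambda\rho_i}{2\alpha_i-\lambda\rho_i}.$$

### 2.1 Normalization

Multiply $s_i$ and $P_i$ by $\lambda\rho_i$, and divide $\alpha_i$ by $\lambda\rho_i$. We may then assume $\lambda\rho_i=1$ and $\alpha_i>1$. A normalized game is itself an instance of Definition 2.1, with $\rho_i=1/m$ and $\lambda=m$. Define the *slopes* and *prices*
$$\kappa_i^t=\frac1{2\alpha_i-\gamma_t},\qquad x_t=\gamma_t\sum_j s_j^t.$$
Since $F(\lambda)=\sum_i\kappa_i^1$ and $F(\lambda)/\lambda$ is increasing,
$$\lambda\le\lambda^*\iff\sum_i\kappa_i^1\le1,\qquad \frac{\lambda}{\lambda^*}\le\max\Big\{1,\sum_i\kappa_i^1\Big\}. \tag{2.1}$$

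### 2.2 Characterization of NEs by Prices

The normalized game has the potential
$$\Psi(s)=\sum_t\Big(\frac{\gamma_t}2\Big(\sum_i s_i^t\Big)^2-\sum_i\frac{(s_i^t)^2}{2\kappa_i^t}\Big),$$
so it has an NE. For $x\in\mathbb R^T$, let the *response* $R_i(x)$ be the unique maximizer of $\sum_t\big(x_tz_t-z_t^2/(2\kappa_i^t)\big)$ over $z\in\mathcal S_i$. It has the form
$$R_i(x)^t=\big[\kappa_i^t(x_t-\mu_i)\big]_{q_i}^{Q_i}, \tag{2.2}$$
where $\mu_i$ is a multiplier for the budget. If the budget is redundant, we take $\mu_i=0$. If $b_i=B_i$, any $\mu_i$ giving total effort $B_i$ is valid.

**Lemma 2.2.** A profile $s$ with prices $x$ is an NE if and only if $s_i=R_i(x)$ for every $i$.

*Proof.* We have $\partial P_i/\partial s_i^t=x_t-s_i^t/\kappa_i^t$. Hence maximizing $P_i(\cdot,s_{-i})$ and computing $R_i(x)$ are concave problems with the same first-order conditions at $s_i$. ∎

## 3. Universality Results and the Complexity of NEs

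### 3.1 Equilibrium Sets of the Discounted Game

**Theorem 3.1 (Universality).** Let $n\ge2$, $0<h\le1/(20n)$ and $T\ge2n$. Let $\gamma$ be a strictly decreasing discount with
$$\gamma_{T-2n+1}\le(1+h/2)\,\gamma_T. \tag{3.1}$$
Let $H\in\mathbb R^{n\times n}$ be symmetric and let $g\in\mathbb R^n$.

1. There is a game with this discount, equal data weights and at most $8n^2/\gamma_T$ clients whose set of NEs is the image of $\mathrm{KKT}(H,g)$ under an injective affine map.
2. Suppose that $H,g,\gamma,h$ and $\xi>0$ are rational. One can construct a rational game with the same properties for some $(\widetilde H,g)$, where $\widetilde H$ is symmetric and $|\widetilde H-H|_\infty\le\xi$. The game and the inverse affine map are computed in time polynomial in the input length and $1/\gamma_T$.
3. If $T=2n$, these games satisfy $\lambda\le(1+5nh)\lambda^*$.

The proof is given in Section 4.1.

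**Corollary 3.2 (Shape of the equilibrium set).** Fix a strictly decreasing discount sequence with $\gamma_t^{1/t}\to1$, for example $\gamma_t=1/\sqrt t$. Every finite connected simplicial complex is homeomorphic to a connected component of the set of NEs of some game with this discount.

The proof is given in Section 4.2.

### 3.2 Hardness of Computation and of Uniqueness

We consider two families of games with rational data, written in binary.

- **Family A.** The discount is an initial segment of a fixed strictly decreasing rational sequence. Its first $T$ terms are computable in time polynomial in $T$, and $\gamma_t\ge t^{-p}$ for a constant $p$. Examples are $1/t$ and the rounding $\lceil t^{5/2}\rceil/t^3$ of $1/\sqrt t$.
- **Family B.** A rational $\zeta\in(0,1)$ is fixed. The discount is $\gamma_t=\delta^{t-1}$, with $\delta<1$ part of the input. Moreover, $\gamma_T\ge1-\zeta$ and $\lambda\le(1+\zeta)\lambda^*$.

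**Theorem 3.3 (Hardness).** In each family, even with equal data weights, the following statements hold.

1. Computing an NE is CLS-complete. So is computing an $\epsilon$-NE, with $\epsilon$ given in binary.
2. Deciding whether the NE is unique is coNP-complete.

The proof is given in Section 4.2.

**Remark 3.4 (Consequences for the results of [10]).** Unless $\mathrm P=\mathrm{NP}$, the uniqueness characterization of [10, Thm. 3.2] has no extension to these games that can be checked in polynomial time.

The games also satisfy the hypotheses of [10, Thm. 5.6]. Unless $\mathrm{CLS}=\mathrm{FP}$, no algorithm can improve the resulting dependence on $1/\epsilon$ to a running time polynomial in the input length and $\log(1/\epsilon)$. We do not claim that the exponent in $\mathcal O(1/K)$ is optimal.

### 3.3 Tractable Regimes

**Theorem 3.5 (Polynomial-time cases).** For rational data, an exact NE can be computed in polynomial time under any one of the following conditions.

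1. $\lambda\le\lambda^*$.
2. The budgets are redundant: $b_i\le Tq_i$ and $B_i\ge TQ_i$ for all $i$.
3. There is no discount: $\gamma_t=1$ for all $t$.
4. The per-round bounds are redundant: $q_i=0$ and $Q_i\ge B_i$ for all $i$.

The proof is given in Section 4.3.

**Remark 3.6 (Scope of the construction).** The hard instances are finely tuned, and their NEs have nearly equal prices. They obstruct exact and high-accuracy results in the worst case. They say nothing about typical instances.

## 4. Technical Proofs and Theorems

### 4.1 Proof of Theorem 3.1

The construction first forces the prices of every NE to lie near one strictly decreasing vector. At such prices, a client with a cap and a budget has interior effort on a prescribed interval of rounds, and its budget couples those rounds. The following lemma shows that couplings on intervals can represent any symmetric matrix, up to its diagonal.

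Let $W=\{1,\dots,2n-1\}$. Let $V$ and $U$ be its odd and even elements, and identify $\mathbb R^V$ with $\mathbb R^n$. Suppose $|H|_\infty\le1$. For each pair $1\le j<k\le n$, take the four integer intervals
$$I=[r,t],\qquad r\in\{2j-1,2j\},\quad t\in\{2k-2,2k-1\}.$$
Set $c_I=2-H_{jk}$ if $|I|$ is odd, and $c_I=2+H_{jk}$ if $|I|$ is even. Call the resulting family $\mathcal I$, and put $N=\sum_{I\in\mathcal I}c_I\mathbf 1_I\mathbf 1_I^\top$.

**Lemma 4.1.** We have $N_{UU}\succeq\mathrm{Id}$. For fixed $v_V$, the form $v^\top Nv$ is minimized at $v_{2j}=-(v_{2j-1}+v_{2j+1})/2$. Its Schur complement is
$$N_{VV}-N_{VU}N_{UU}^{-1}N_{UV}=2(n-1)\,\mathrm{Id}+\operatorname{diag}(H_{jj})-H.$$

*Proof.* Every singleton in $U$ belongs to $\mathcal I$, and all $c_I\ge1$. This gives the first claim.

Put $u_j=v_{2j-1}$ and $\omega_j=v_1+\dots+v_{2j-2}+u_j/2$. For the pair $j<k$, the sums of $v$ over the two odd intervals are $\omega_k-\omega_j\pm(u_j+u_k)/2$. Over the two even intervals they are $\omega_k-\omega_j\pm(u_j-u_k)/2$. Therefore
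$$v^\top Nv=\sum_{j<k}\Big(8(\omega_k-\omega_j)^2+2u_j^2+2u_k^2-2H_{jk}u_ju_k\Big).$$
Since $\omega_{j+1}-\omega_j=v_{2j}+(u_j+u_{j+1})/2$, the stated choice makes all $\omega_j$ equal. ∎

**Conventions.** In the rest of this subsection, renumber the rounds as $2n-T+1,\dots,2n$. We call rounds $1,\dots,2n$ the *window*, and rounds $t\le0$ *early*. All discounts are at most one, and (3.1) reads $\gamma_1\le(1+h/2)\gamma_{2n}$. Put
$$\beta=1/\gamma_1,\qquad \Delta=\min_t(\gamma_t-\gamma_{t+1}),\qquad \sigma=h\Delta/40.$$

A *group* consists of $m_0=\lceil2\beta\rceil$ identical clients. By Lemma 2.2, they play the same strategy at every NE. We specify a group through its total effort. This obeys (2.2), with slopes $\kappa^t=m_0/(2\alpha-\gamma_t)$ and with all bounds multiplied by $m_0$.

We can prescribe any slope in $(0,\beta]$ in one window round, and the resulting $\alpha$ exceeds one. Slopes decrease with $t$. For window rounds $r\le t$,
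$$\kappa^t\ge\frac{\kappa^r}{1+h/2},\qquad 0\le\frac1{\kappa^t}-\frac1{\kappa^r}\le1. \tag{4.1}$$
The first inequality holds because $\gamma(2\alpha-\gamma)$ is increasing on $(0,1]$.

**The base group.** Its slopes $w_t$ are determined by $w_1=(1-h)\beta$. Put
$$d_t=\frac1{\gamma_t}-w_t,\qquad \ell_t=\frac1{w_t}-\gamma_t.$$
The sequence $\ell_t$ is increasing. In the window, (4.1) gives
$$(1-\tfrac{3h}2)\beta\le w_t\le(1-h)\beta,\qquad h\beta\le d_t\le2h\beta.$$
Hence, in the window, $\ell_t=\gamma_td_t/w_t>0$ and
$$\pi_t:=\frac{\gamma_t}{\ell_t}=\frac{w_t}{d_t}\in\Big[\frac1{3h},\frac1h-1\Big]. \tag{4.2}$$

Set $\mu^0=(1-h)\gamma_1$. Let $E_t^0=1$ for $t<2n$ and $E_{2n}^0=1-\sigma$. Define
$$z_t^0=\frac{\gamma_tE_t^0-\mu^0}{\ell_t}\quad(t\ge1),\qquad Q_0=z_1^0+\frac{\Delta}{2\ell_1},\qquad z_t^0=Q_0\quad(t\le0).$$
In the window, $\ell_tz_t^0\ge h\gamma_1/2-\sigma\ge19\sigma$. Thus $z^0$ is positive and nonincreasing. The base group has per-round bounds $[0,Q_0]$ and the exact budget $\sum_tz_t^0$.

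The reference prices $x_t^0=\gamma_t(z_t^0+E_t^0)$ satisfy
$$x_t^0-x_{t+1}^0\ge\Delta\quad(t<2n),\qquad \frac h2\le d_tx_t^0\le\frac{5h}2\quad(t\ge1). \tag{4.3}$$
The last two bounds follow from $x_t^0\ge\gamma_1/2$ and $d_tx_t^0=E_t^0-w_t\mu^0$. In particular, $x_t^0\le5/2$ in the window.

In the next lemma, $E_t$ represents the total effort of all other groups.

**Lemma 4.2 (Localization).** Suppose $|E-E^0|_\infty\le2\sigma$. There is a base effort $z$ that equals the base response to the prices $x_t=\gamma_t(z_t+E_t)$. Every such $z$, with multiplier $\mu$, satisfies
$$z_t=Q_0\quad(t\le0),\qquad z_t=\frac{\gamma_tE_t-\mu}{\ell_t}\quad(t\ge1).$$
Moreover,
$$d_t(x_t-x_t^0)=E_t-E_t^0-w_t(\mu-\mu^0)\qquad(t\ge1), \tag{4.4}$$
$$\sum_{t\ge1}\pi_t(E_t-E_t^0)=(\mu-\mu^0)\sum_{t\ge1}\ell_t^{-1}, \tag{4.5}$$
$$|x-x^0|_\infty\le\Delta/10. \tag{4.6}$$

*Proof.* We have $x_t-z_t/w_t=\gamma_tE_t-\ell_tz_t$. The response conditions say that this quantity is at least $\mu$ if $z_t>0$, and at most $\mu$ if $z_t<Q_0$. Any maximizer of $\sum_t(\gamma_tE_tz_t-\ell_tz_t^2/2)$ over the base strategy set satisfies them. This proves existence.

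In the window, these conditions give $z_t=[(\gamma_tE_t-\mu)/\ell_t]_0^{Q_0}$. If $\mu>\mu^0+2\sigma$, then $z_t<z_t^0$ throughout the window. Since $z_t\le z_t^0$ in early rounds, this violates the budget. Hence $\mu\le\mu^0+2\sigma$.

For an early round we now obtain
$$\gamma_tE_t-\ell_tz_t\ge\gamma_1+\Delta-2\sigma-\ell_1Q_0=\mu^0+\frac\Delta2-2\sigma>\mu,$$
so $z_t=Q_0$. The budget then gives $\sum_{t\ge1}(z_t-z_t^0)=0$, which also excludes $\mu<\mu^0-2\sigma$.

Consequently, $|\gamma_tE_t-\mu-\ell_tz_t^0|\le4\sigma$ in the window. The truncation is inactive there, because $\ell_tz_t^0\ge19\sigma$ and $\ell_t(Q_0-z_t^0)\ge\Delta/2$. Thus $z_t=w_t(x_t-\mu)$, which yields (4.4). The budget yields (4.5).

Finally, $|x_t-x_t^0|\le4\sigma\pi_t+2\sigma\le\Delta/10$ in the window, and $|x_t-x_t^0|\le2\sigma$ in early rounds. ∎

*Proof of Theorem 3.1.* We add groups that implement Lemma 4.1 on a small scale $\eta$, and one group that holds the base multiplier at $\mu^0$. We then solve the equilibrium equations exactly.

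By scaling, assume $|H|_\infty,|g|_\infty\le1$. Below, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $n,\beta,1/h,1/\Delta$, uniformly in $H$ and $g$. We take $\eta>0$ smaller than the reciprocal of a sufficiently large such polynomial.

**Step 1** (The remaining groups).

*Buffer group.* It has a redundant budget, slope $d_{2n}$ in round $2n$, and per-round bounds $[d_{2n}x_{2n}^0-\sigma,\ d_{2n}x_{2n}^0+\sigma]$.

*Interval groups.* For each $I=[r,t]\in\mathcal I$, take a group whose slopes $\kappa^\tau$ satisfy $\kappa^r=\eta|I|c_I$. Define
$$Q_I=\kappa^r(x_r^0-x_t^0+\Delta),\qquad \nu_I=x_t^0-\frac\Delta2,\qquad e_I^\tau=\big[\kappa^\tau(x_\tau^0-\nu_I)\big]_0^{Q_I}.$$
The group has per-round bounds $[0,Q_I]$ and the exact budget $\sum_\tau e_I^\tau$.

Let $\kappa_I$ be its slope vector, set to zero outside $I$. On $W$, define
$$\widetilde N=\sum_I\frac{\kappa_I\kappa_I^\top}{\mathbf 1^\top\kappa_I},\qquad d'_t=d_t-\sum_I\kappa_I^t,\qquad A=\operatorname{diag}(d')+\widetilde N.$$
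By (4.1),
$$\widetilde N=\eta N+O(\eta^2),\qquad d'_t=d_t+O(\eta)\ge h/2. \tag{4.7}$$
In particular, $A\succeq(h/2)\,\mathrm{Id}$.

*Coordinate groups.* For $t\in W$, define the following quantities.

| | $k_t$ | $J_t$ | $\varphi_t$ |
|---|---|---|---|
| $t=2j-1$ | $d'_t+\eta\,(2(n-1)+H_{jj})$ | $[0,1]$ | $\eta g_j/k_t$ |
| $t$ even | $d'_t$ | $[-2,2]$ | $0$ |

Write $|J_t|$ for the length of $J_t$, and set
$$f_t=\sum_Ie_I^t+\eta\sum_{\tau\in W,\ \tau>t}k_\tau|J_\tau|-\eta k_t\min J_t,\qquad \bar x=x_W^0+A^{-1}f.$$
Then $f=O(\eta)$ and $\bar x=x_W^0+O(\eta)$. Coordinate group $t$ has a redundant budget, slope $k_t$ in round $t$, and the per-round effort interval
$$k_t\big(\bar x_t-\eta\varphi_t+\eta J_t\big).$$

*Constant group.* By (4.3), the lower bounds of the buffer and coordinate groups lie in $[0,3h]$. Their sum is at most $6nh\le3/10$. Add a group with equal upper and lower bounds, a redundant budget, and slope $\eta$ in round $1$. Choose its effort so that the lower bounds of all non-base groups sum to $1-2\sigma$.

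The effort intervals of the interval and coordinate groups have total length $O(\eta)\le\sigma/(6n)$. Hence, at every feasible profile, the total non-base effort satisfies
$$1-2\sigma\le E_t\le1+\frac{\sigma}{6n}.$$
Lemma 4.2 therefore applies to every NE.

**Step 2** (Responses near the reference prices). Let $x\ge0$ satisfy (4.6). We use the gaps in (4.3) and the fact that slopes decrease with time.

For the interval group $I=[r,t]$, try the multiplier
$$\nu=\nu_I+\frac{\kappa_I^\top(x-x^0)}{\mathbf 1^\top\kappa_I}.$$
Then $x_\tau-\nu$ differs from $x_\tau^0-\nu_I$ by at most $\Delta/5$. The effort in (2.2) is therefore $Q_I$ before $I$, strictly between $0$ and $Q_I$ on $I$, and zero after $I$. The choice of $\nu$ preserves the total effort, so
$$R_I(x)=e_I+\Big(\operatorname{diag}(\kappa_I)-\frac{\kappa_I\kappa_I^\top}{\mathbf 1^\top\kappa_I}\Big)(x-x^0). \tag{4.8}$$

The effort interval of coordinate group $t$ lies inside $k_t[x_t^0-\Delta/2,\ x_t^0+\Delta/2]$. This group therefore plays its upper bound before round $t$ and its lower bound afterwards. In round $t$ it plays $k_t(\bar x_t-\eta\varphi_t+\eta y_t)$, where
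$$v=\frac{x_W-\bar x}{\eta},\qquad y_t=[v_t+\varphi_t]_{\min J_t}^{\max J_t}. \tag{4.9}$$

The buffer plays its upper bound before round $2n$, because $0.9\,d_{2n}\Delta>\sigma$. Adding the responses gives
$$E_W-\mathbf 1=f+(\operatorname{diag}(d)-A)(x_W-x_W^0)+\eta\operatorname{diag}(k)\,y, \tag{4.10}$$
$$0\le E_t-1\le\frac{\sigma}{6n}\quad(t\in W),\qquad E_{2n}-E_{2n}^0=\big[d_{2n}(x_{2n}-x_{2n}^0)\big]_{-\sigma}^{\sigma}. \tag{4.11}$$

**Step 3** (The base multiplier equals $\mu^0$). Consider an NE, and suppose $\mu>\mu^0$. Comparing (4.4) in round $2n$ with (4.11) shows that $E_{2n}-E_{2n}^0=-\sigma$. By (4.2), the left side of (4.5) is then at most
$$-\frac{\sigma}{3h}+\frac{(2n-1)\sigma}{6nh}<0,$$
whereas its right side is positive.

If $\mu<\mu^0$, the same comparison gives $E_{2n}-E_{2n}^0=\sigma$. The left side of (4.5) is then positive and its right side is negative. Hence $\mu=\mu^0$.

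By (4.10) and the definition of $\bar x$, equation (4.4) on $W$ is now equivalent to
$$Av=\operatorname{diag}(k)\,y. \tag{4.12}$$

**Step 4** (Reduction to a quadratic program). Fix $y_V\in[0,1]^n$ and substitute (4.9) for $y_U$. Then (4.12) says that $v$ is a critical point of
$$\frac12v^\top\widetilde Nv+\sum_{t\in V}\Big(\frac{d'_t}2v_t^2-k_ty_tv_t\Big)+\sum_{t\in U}\frac{d'_t}2\operatorname{dist}(v_t,J_t)^2.$$
This function is strictly convex, since $\widetilde N\succeq0$, $d'>0$ and $\widetilde N_{UU}\succ0$. The last property follows from Lemma 4.1 and (4.7). Thus there is at most one solution $v$.

To exhibit it, let $\widetilde S=\widetilde N_{VV}-\widetilde N_{VU}\widetilde N_{UU}^{-1}\widetilde N_{UV}$, and put
$$\Lambda=\operatorname{diag}(k_V),\qquad G=\Lambda-\operatorname{diag}(d'_V)-\widetilde S.$$
Lemma 4.1 and (4.7) give $G=\eta H+O(\eta^2)$. Define
$$v_V=(\Lambda-G)^{-1}\Lambda y_V,\qquad v_U=-\widetilde N_{UU}^{-1}\widetilde N_{UV}v_V. \tag{4.13}$$
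Then $v_V=y_V+O(\eta)$ and
$$v_{2j}=-\tfrac12(y_{2j-1}+y_{2j+1})+O(\eta)\in(-2,2).$$
Hence $y_U=v_U$, and (4.13) is the solution of (4.12).

It remains to impose (4.9) on $V$. That condition says that $v_V+\varphi_V-y_V$ has the signs required in (1.1). Multiplication by $\Lambda$ preserves signs, and
$$\Lambda(v_V+\varphi_V-y_V)=\eta(\widetilde Hy_V+g),$$
where
$$\widetilde H:=\frac1\eta\Big(G+G(\Lambda-G)^{-1}G\Big)=H+O(\eta). \tag{4.14}$$
The matrix $\widetilde H$ is symmetric. We conclude that (4.9) and (4.12) hold exactly when $y_V\in\mathrm{KKT}(\widetilde H,g)$, $v$ is given by (4.13), and $y_U=v_U$.

**Step 5** (Every KKT point gives exactly one NE). Let $y_V\in\mathrm{KKT}(\widetilde H,g)$. Define $v$ by (4.13), and set $y_U=v_U$ and $x_W=\bar x+\eta v$. Assign to the interval and coordinate groups the efforts from Step 2. These depend only on $x_W$ and $y$. They are feasible because $x_W=x_W^0+O(\eta)$.

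Let the buffer play its upper bound before round $2n$. In round $2n$, choose its effort so that the left side of (4.5) vanishes. This effort is feasible, because (4.2) gives
$$|E_{2n}-E_{2n}^0|\le3(2n-1)\frac{\sigma}{6n}<\sigma.$$

Lemma 4.2 supplies a base effort and prices $x'$, and (4.5) forces $\mu=\mu^0$. Equations (4.4), (4.10) and (4.12) show that $x'_W=x_W$. Equation (4.4) in round $2n$ shows that the buffer plays its response in that round. By (4.6) and Step 2, all other efforts are responses as well. The profile is therefore an NE.

By Steps 3 and 4, every NE is the profile constructed in this way from its own $y_V$. All efforts in this profile are affine functions of $y_V$. The map is injective, since $y_{2j-1}$ is read from the effort of coordinate group $2j-1$ in round $2j-1$.

**Step 6** (Coefficients, size and reward factor). There are $2n^2+2$ groups, so $m\le3\beta(2n^2+2)\le8n^2/\gamma_T$.

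For point (2), choose a rational $\eta$ that makes the error in (4.14) at most the rescaled tolerance. Polynomially many bits suffice. All parameters come from the rational formulas above and one matrix inversion, which proves the running time.

For point (1), fix $\eta$ so that $|\widetilde H-H|_\infty\le1/2$ on the ball $\mathcal B$ of symmetric matrices with $|H|_\infty\le1$. The map $H\mapsto\widetilde H$ is continuous. Scale the target pair $(H^\star,g)$ so that all its entries have absolute value at most $1/2$. Then $H\mapsto H^\star+H-\widetilde H$ maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $\widetilde H=H^\star$.

For point (3), $T=2n$ implies $\beta=1$. By (4.1), the slopes in round $1$ sum to at most
$$(1-h)+2n\cdot2h\,(1+h/2)+O(\eta)\le1+5nh.$$
The claim follows from (2.1). ∎

### 4.2 Proofs of Corollary 3.2 and Theorem 3.3

We return to the original numbering of the rounds. If each of the first $L$ consecutive blocks of $2n$ rounds violates the ratio bound (3.1), then
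$$\gamma_{2nL}<(1+h/2)^{-L}. \tag{4.15}$$
Whenever (4.15) fails, we can end the horizon at a block satisfying (3.1) and apply Theorem 3.1.

*Proof of Corollary 3.2.* Since $\gamma_t^{1/t}\to1$, inequality (4.15) fails for large $L$. It therefore suffices to realize the complex as a component of a KKT set.

A single point is realized by any strictly concave program. Otherwise, after barycentric subdivision, the complex is the clique complex of a graph on $[n]$ with $n\ge2$. Its geometric realization is the set of maximizers on $[0,1]^n$ of
$$-\Big(\sum_jy_j-1\Big)^2-\sum_{j<k\text{ nonadjacent}}y_jy_k.$$
A quadratic function is constant on its critical points within each face of the cube. It thus takes finitely many values on its KKT set. Hence the connected set of maximizers is open and closed in the KKT set. ∎

*Proof of Theorem 3.3.* We use three known results.

- Finding an approximate KKT point of an explicit quadratic function on a nonempty bounded rational polytope belongs to CLS [4].
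- Given rational $H,g$ and $\epsilon>0$ in binary, it is CLS-complete to find $y\in[0,1]^n$ satisfying the inequalities for $Hy+g$ in (1.1) up to additive error $\epsilon$ [5].
- If a graph has adjacency matrix $M$ and clique number $\omega$, then $y^\top My\le(1-1/\omega)(\sum_jy_j)^2$ for all $y\ge0$ [12].

**Step 1** (Membership). We use the standard rounding argument for piecewise linear fixed points. Let $s$ be an $\epsilon$-NE of the normalized game. Compute the best reply $s'_i$ to $s_{-i}$ for every $i$. Strong concavity gives $(\alpha_i-1)\|s_i-s'_i\|^2\le\epsilon$.

Fix the set of constraints that are tight at $s'$. Consider feasible pairs $(u,u')$ such that these constraints are tight at $u'$, and each $\nabla_iP_i(u'_i,u_{-i})$ is a nonnegative combination of their outer normals. Minimizing $|u-u'|_\infty$ over these pairs is a linear program.

Its coefficients come from the game alone. Its optimum is therefore zero or at least $2^{-r}$, where $r$ is polynomial in the size of the game. Since $(s,s')$ is feasible, a suitable $\epsilon$ with polynomially many bits forces the optimum to be zero. Solving the program then gives an exact NE.

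By concavity, a sufficiently accurate approximate KKT point of $\Psi$ is an $\epsilon$-NE. The exact and approximate problems are thus polynomially equivalent and belong to CLS.

With $u=u'$, the same linear conditions describe the NEs associated with a given set of tight constraints. Non-uniqueness is certified by two such sets and a coordinate in which two associated NEs differ. Linear programming verifies this certificate, so uniqueness belongs to coNP.

**Step 2** (The construction is polynomial in both families). For Family A, take $h=1/(20n)$. Since $\gamma_t\ge t^{-p}$, inequality (4.15) fails for some $L=O(n\log n)$. Both $T$ and $1/\gamma_T$ are then polynomial in $n$.

For Family B, take
$$T=2n,\qquad h=\frac{\zeta}{20n},\qquad\delta=1-\frac h{8n}.$$
Then $\gamma_T\ge1-h/4\ge(1+h/2)^{-1}$, so (3.1) holds and $\gamma_T\ge1-\zeta$. Theorem 3.1(3) gives $\lambda\le(1+\zeta)\lambda^*$.

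**Step 3** (CLS-hardness). Given $(H,g,\epsilon)$, apply Theorem 3.1(2) with $\xi=\epsilon/n$. Every NE yields a point $y\in\mathrm{KKT}(\widetilde H,g)$. Since $|(\widetilde H-H)y|_\infty\le\epsilon$, this point solves the given instance.

**Step 4** (coNP-hardness). Given a graph on $n$ vertices and an integer $3\le k\le n$, apply Theorem 3.1(2) with
$$H=M-\Big(1-\frac1{k-1}\Big)\mathbf 1\mathbf 1^\top,\qquad g=-\frac{\mathbf 1}{4n},\qquad\xi=\frac1{8n^2}.$$
The origin belongs to $\mathrm{KKT}(\widetilde H,g)$. If the graph has no $k$-clique, every KKT point satisfies
$$0\le y^\top(\widetilde Hy+g)\le\xi\Big(\sum_jy_j\Big)^2-\frac1{4n}\sum_jy_j\le-\frac1{8n}\sum_jy_j,$$
so $y=0$.

If $y$ is the indicator of a $k$-clique, then $y^\top Hy=k/(k-1)>1$. Hence
$$\tfrac12y^\top\widetilde Hy+g^\top y>\tfrac12-\tfrac1{16}-\tfrac14>0,$$
and a global maximizer is a second KKT point. The NE is therefore unique exactly when the graph has no $k$-clique. ∎

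### 4.3 Proof of Theorem 3.5

The first three cases reduce to concave or one-round problems. In the fourth, we identify clients who can spend their entire budgets in the first round.

**Step 1** (The case $\lambda\le\lambda^*$). By Cauchy–Schwarz and (2.1), every $u\in\mathbb R^m$ satisfies
$$\gamma_t\Big(\sum_iu_i\Big)^2\le\Big(\sum_i\kappa_i^t\Big)\sum_i\frac{u_i^2}{\kappa_i^t}\le\sum_i\frac{u_i^2}{\kappa_i^t}.$$
Thus $\Psi$ is concave. A concave rational quadratic function can be maximized exactly over a rational polytope in polynomial time [8].

**Step 2** (No budgets, or no discount). As in [10], a one-round game reduces to the scalar equation $x=\gamma\sum_i[\kappa_ix]_{q_i}^{Q_i}$. We solve it by examining its at most $2m+1$ affine pieces. If the budgets are redundant, the rounds are independent games of this kind.

If there is no discount, solve the one-round game with intervals $[\max\{q_i,b_i/T\},\ \min\{Q_i,B_i/T\}]$ and repeat its NE in every round. By concavity, replacing a deviation by its time average cannot lower its payoff. The repeated profile is therefore an NE.

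**Step 3** (No per-round bounds). Discard clients with $B_i=0$. Write $\kappa_i=\kappa_i^1$, and order the clients so that $\theta_i=B_i/\kappa_i$ is nondecreasing. By the previous steps, we may assume $T\ge2$ and $\sum_i\kappa_i>1$. Choose $k$ such that
$$a:=\sum_{i>k}\kappa_i\le1<a+\kappa_k.$$
Fix $s_i=(B_i,0,\dots,0)$ for $i\le k$, and maximize $\Psi$ over the other clients. This problem is concave, as in Step 1. Let $x$ be the resulting prices, so that $s_i=R_i(x)$ for $i>k$.

Choose $\tau\ge2$ with $x_\tau$ maximal, and put $D=x_1-x_\tau$. We claim that
$$s_i^1-s_i^\tau\ge\kappa_i\min\{D,\theta_i\}\qquad(i>k). \tag{4.16}$$
Here $s_i^t=\kappa_i^t\max\{x_t-\mu_i,0\}$. If $s_i^\tau>0$, then $s_i^\tau\le\kappa_i(x_\tau-\mu_i)$ and $s_i^1\ge\kappa_i(x_1-\mu_i)$, which gives (4.16).

If $s_i^\tau=0$, then all efforts of client $i$ after round $1$ vanish. Either $s_i^1=B_i=\kappa_i\theta_i$, or the upper budget is slack. In the latter case $\mu_i\le0$, so $s_i^1\ge\kappa_ix_1\ge\kappa_iD$. This proves (4.16).

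Suppose $D<\theta_k$. Since $\gamma_1=1\ge\gamma_\tau$,
$$D\ge\sum_i(s_i^1-s_i^\tau)\ge\kappa_k\theta_k+aD.$$
It follows that $\kappa_k\theta_k\le(1-a)D\le(1-a)\theta_k<\kappa_k\theta_k$, a contradiction.

Hence $D\ge\theta_k$. For $i\le k$, the multiplier $\mu_i=x_1-\theta_i\ge x_\tau\ge0$ now certifies that $s_i=R_i(x)$. By Lemma 2.2, the profile is an NE. ∎

## 5. Conclusions and Future Work

Discounting removes the symmetry between rounds while preserving the potential structure in the sense of [9]. When clients have both budgets and per-round bounds, that symmetry is also what provides an easily computed stationary NE. Once it is broken, the game can reproduce every quadratic KKT set on a cube. The jump point $\lambda^*$ of [10] is then the exact worst-case threshold between polynomial-time computation and CLS-completeness.

Three questions remain open.

1. Theorem 3.3 allows a geometric ratio $\delta$ that depends on the instance. It does not cover a fixed $\delta<1$, for which (3.1) fails when $n$ is large.
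2. The construction uses equal data weights but unequal cost coefficients. We do not know whether hardness persists when clients differ only in their bounds and budgets.
3. The stationary NE in Theorem 3.5(3) need not be a local maximizer of the potential. Our results do not settle the complexity of finding such a maximizer without a discount.
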